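# Exponential Convergence Rates for Disambiguation from a Single Random Neighbor

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact labels are costly to collect, while a set of candidates containing the right label is often cheap. Cabannes, Bach and Rudi (2021a) showed that one can learn from such sets at an exponential rate, by picking one candidate per set and then applying nearest neighbors. Their proof goes through Hilbert-valued surrogates and a margin-based calibration inequality. In this paper, we give a short and self-contained proof that uses neither. We bound the risk by the probability that one random neighbor of the test point is wrongly labelled, and we conclude with a union bound. This recovers their theorem under the same assumptions and for the same range of parameters, with better constants.

## 1. Introduction

An annotator shown the picture of a bird may be unable to name its species, yet able to narrow it down to a few. Data of this kind are called *partially labelled*: each input comes with a set that contains its label. A natural way to use them is *disambiguation*. One selects a label in each set so that nearby inputs agree as much as possible, and hands the result to a supervised method.

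Cabannes, Bach and Rudi (2021a), hereafter CBR, proved that the nearest-neighbor version of this procedure has exponentially small excess risk. They attribute the rate to a refined calibration inequality, which relates the risk to the errors of surrogate regression estimates near a decision frontier.

This paper shows that a counting argument is enough. It proceeds in three steps.

- In Sections 2 and 3, we recall the problem and the algorithm of CBR.
- In Section 4, we reduce the risk to the error probability of a single neighbor, and derive their main theorem (their Theorem 4). The prefactor is smaller by a factor of at least four, and the first exponent is four times larger.
- In Appendix A, we give the complete proofs, which rely on no external result.

Section 5 traces the origin of each ingredient, and Section 6 lists two remaining questions.

## 2. Partial Labelling and its Disambiguation

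In this section, we fix the setting, which is the one of the consistency theorem of CBR.

Inputs lie in a compact metric space $(\mathcal X,d)$, and labels lie in a finite set $\mathcal Y$ of size $m\ge 2$. The loss $\ell:\mathcal Y\times\mathcal Y\to\mathbb R$ is *proper*, meaning that $\ell(y,y)=0$ and $\ell(z,y)>0$ for $z\neq y$. It need not be symmetric or satisfy a triangle inequality. We write $L=\max_{z,y}\ell(z,y)$.

Weak supervision is described by the law $\nu$ of a pair $(X,S)$ with $S\subset\mathcal Y$. The law of $X$ is denoted by $\nu_{\mathcal X}$. A law $\mu$ on $\mathcal X\times\mathcal Y$ is *compatible* with $\nu$, written $\mu\vdash\nu$, if some random triple $(X,Y,S)$ satisfies $(X,Y)\sim\mu$, $(X,S)\sim\nu$, and $Y\in S$ almost surely. Following Cabannes et al. (2020), one selects the compatible law that is easiest to predict, and measures the risk against it:

$$
\mu^*\in\operatorname*{arg\,min}_{\mu\vdash\nu}\ \inf_{f:\mathcal X\to\mathcal Y}\mathbb E_{\mu}[\ell(f(X),Y)],
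\qquad
\mathcal R(f)=\mathbb E_{\mu^*}[\ell(f(X),Y)].
\tag{1}
$$

The target $f^*$ is a minimizer of $\mathcal R$. The learner only sees a sample $\mathcal D_n=(X_i,S_i)_{1\le i\le n}\sim\nu^{\otimes n}$.

## 3. Learning Algorithm

In this section, we write out the algorithm of CBR for nearest-neighbor weights.

For $1\le k\le n$, let $N(x)\subset\{1,\dots,n\}$ index the $k$ training inputs closest to $x$. The algorithm first selects labels

$$
(\hat y_i)_{i\le n}\in\operatorname*{arg\,min}_{(y_i)\in\prod_i S_i}\ \min_{(z_i)\in\mathcal Y^n}\ \frac1k\sum_{i=1}^n\sum_{j\in N(X_i)}\ell(z_i,y_j),
\tag{2}
$$

and then predicts

$$
f_n(x)\in\operatorname*{arg\,min}_{z\in\mathcal Y}\ \frac1k\sum_{j\in N(x)}\ell(z,\hat y_j).
\tag{3}
$$

Our results hold for any measurable choice of minimizers.

**Ties.** CBR assume that there are no ties between distances. We allow ties and break them in favor of the smaller index. In either case,

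$$
j\in N(x)\quad\Longrightarrow\quad j\in N(X_j).
\tag{4}
$$

Indeed, an index ranked before $j$ as seen from $X_j$ is an $i<j$ with $X_i=X_j$, and it is also ranked before $j$ as seen from $x$.

## 4. Consistency Result

In this section, we bound the expected excess risk

$$
\mathcal E(f_n)=\mathbb E_{\mathcal D_n}[\mathcal R(f_n)]-\mathcal R(f^*).
$$

All we need to know about the prediction step (3) is the following fact, proven in Appendix A.1.

**Lemma 1 (Vote inequality).** *Let $x\in\mathcal X$ and $y\in\mathcal Y$, and let $w$ be the fraction of indices $j\in N(x)$ such that $\hat y_j\ne y$. Then $\ell(f_n(x),y)\le 2Lw$.*

The fraction $w$ is the probability that a neighbor of $x$ drawn uniformly at random carries a label other than $y$. It is therefore enough to study one neighbor.

### 4.1. Learnability assumptions

We keep the three assumptions of CBR. The first rules out balls of very small mass.

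**Assumption 1 (Mass of balls).** *There are $h_1,c_\mu,q>0$ such that every ball of radius $0<r<h_1$ centered in $\operatorname{supp}\nu_{\mathcal X}$ has $\nu_{\mathcal X}$-mass greater than $c_\mu r^q$.*

The second gives every wrong label a chance of being left out of the candidate set.

**Assumption 2 (Non-ambiguity; Cour et al., 2011).** *There is $\eta\in[0,1)$ such that each $x\in\operatorname{supp}\nu_{\mathcal X}$ has a label $y_x$ with*

$$
\mathbb P(y_x\in S\mid X=x)=1
\qquad\text{and}\qquad
\mathbb P(z\in S\mid X=x)\le\eta\quad\text{for all } z\ne y_x .
$$

The third is phrased through a factorization $\ell(z,y)=\langle\psi(z),\varphi(y)\rangle$ in a Hilbert space. Set $c_\psi=\max_z\|\psi(z)\|$ and $c_\varphi=\max_y\|\varphi(y)\|$, so that $L\le c_\psi c_\varphi$ by the Cauchy–Schwarz inequality. We use this factorization only to match the hypotheses and constants of CBR.

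**Assumption 3 (Regularity).** *The map $g^*(x)=\mathbb E_{\mu^*}[\varphi(Y)\mid X=x]$ is $c_g$-Lipschitz for some $c_g>0$.*

As CBR observe, these assumptions have three direct consequences, which we check in Appendix A.2.

- **(a) Determinism.** The law $\mu^*$ is that of $(X,y_X)$, and $\mathcal R(f^*)=0$.
- **(b) Separation.** There is $h_2>0$ such that $d(x,x')<h_2$ implies $y_x=y_{x'}$, for all $x,x'$ in a set of full $\nu_{\mathcal X}$-measure.
- **(c) Mass.** With $h=\min(h_1,h_2)$ and $p=c_\mu h^q$, every open ball of radius $h$ centered in $\operatorname{supp}\nu_{\mathcal X}$ has mass at least $p$.

Below, $h_2$ may be any constant for which (b) holds. In particular, $p$ may be taken equal to the constant $p$ of CBR.

### 4.2. Exponential convergence rates

**Theorem 2 (Exponential rates).** *Under Assumptions 1, 2 and 3, for every $1\le k<np/4$,*

$$
\mathcal E(f_n)\le 2L\Big((n+1)\,e^{-np/4}+m\,\eta^k\Big).
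\tag{5}
$$

*Since $L\le c_\psi c_\varphi$, this implies the bound of CBR,*

$$
\mathcal E(f_n)\le 8c_\psi c_\varphi\,(n+1)\,e^{-np/16}+8c_\psi c_\varphi\, m\,e^{-k|\log\eta|}.
$$

*For $k=\lfloor k_0n\rfloor$ with $0<k_0<p/4$, it gives $\mathcal E(f_n)=O(ne^{-cn})$, where $c=\min(p/4,\ k_0|\log\eta|)>0$.*

*Sketch for Theorem 2.* By Lemma 1, the excess risk is at most $2L$ times the probability that a random neighbor $X_J$ of the test point carries a label different from that of the test point. This requires one of two accidents.

- One of the $n+1$ balls of radius $h$ around the training and test inputs contains fewer than $k$ training inputs. This has probability at most $(n+1)e^{-np/4}$.
- The same wrong label appears in all $k$ candidate sets indexed by $N(X_J)$. This has probability at most $m\eta^k$.

The full argument is in Appendix A.3. ∎

**Remark 3 (The constant in the exponent).** CBR abbreviate the final rate as $O(n\exp(-n))$. This has to be read with a problem-dependent constant in the exponent, as in their explicit bound. For example, take $X$ uniform on $[0,1]\cup[2,3]$, one label per interval, singleton candidate sets and the 0-1 loss. With probability $2^{1-n}$, all training inputs fall in the same interval and $f_n$ has risk $1/2$. Hence $\mathcal E(f_n)\ge2^{-n}$.

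### 4.3. Discussion of the proof

**What has been removed?** The original proof introduces three Hilbert-valued functions: $g^*$, its estimate from the true labels, and its estimate from the selected labels. It imports from Cabannes et al. (2021b) a calibration inequality involving the distance from $g^*(x)$ to the decision frontier. It splits that inequality into a deviation probability at a margin $\delta$ and an $L^1$ disambiguation error. The two terms are then bounded separately, the second one by conditioning on well-clustered datasets.

Here, the surrogate estimates, the frontier, the margin, the imported inequality and its splitting are all replaced by Lemma 1. A margin serves to absorb the small fluctuations of a regression estimate. When labels are deterministic and classes are separated, an average of true labels over close neighbors has no such fluctuations. The fully supervised error thus needs no analysis of its own, and the test point only adds one ball to a union bound. No conditioning on a good event is needed either.

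**Why a random neighbor?** Asking all $k$ neighbors of the test point to be correctly labelled, and taking a union bound, would give $km\eta^k$ instead of $m\eta^k$. This would not recover the bound of CBR for every $k$. Lemma 1 replaces the factor $k$ by $2$.

## 5. Related work

The closest work is CBR, which is reproduced in the thesis of Cabannes (2022). We know of no other proof of their theorem. Besides the algorithm and the statement, we take three ideas from their proof: the consequences (a)–(c), the observation that the objective (2) vanishes when no neighborhood mixes classes, and the union bounds over sparse balls and wrong labels. Our contribution is to connect these ideas directly to the risk, without the surrogate analysis.

The idea behind Lemma 1 is classical. In binary classification, a majority vote errs at most twice as often as a randomly drawn voter (Langford and Shawe-Taylor, 2002; see also Germain et al., 2015). Lemma 1 is the version of this fact for a general loss, and it is proven by the usual two-sided comparison for empirical risk minimizers. It can also be read as a pointwise form, without embedding, of the basic comparison inequality of Ciliberto et al. (2016). The tail bound in Appendix A.3 uses the exponential moment method of Chernoff (1952).

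The non-ambiguity condition is due to Cour et al. (2011), and Liu and Dietterich (2014) used it to analyze empirical risk minimization. Nearest-neighbor rules for partial labels go back at least to Hüllermeier and Beringer (2006). Guarantees for such rules were obtained more recently by Fuchs et al. (2025) and Errandonea et al. (2026), for algorithms other than (2)–(3). Under full supervision and a hard margin condition, exponential rates are known for plug-in classifiers (Audibert and Tsybakov, 2007), nearest neighbors (Chaudhuri and Dasgupta, 2014) and structured prediction (Cabannes et al., 2021b). Yang et al. (2026) obtain near-exponential rates for nearest neighbors under a weaker condition.

## 6. Conclusion

We have shown that the exponential rate of CBR follows from one deterministic inequality and two elementary probability estimates. The argument leaves two questions untouched.

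- *Noisy labels.* Lemma 1 controls the risk, which equals the excess risk only because $\mathcal R(f^*)=0$. With label noise, margin-based calibration may well be the right tool.
- *Classes that touch.* Without separation, the minimum in (2) need not be zero. One would have to understand how far a labelling error can spread in the neighbor graph.

## A. Proofs

### A.1. Proof of Lemma 1

Let $\hat\ell(z)=k^{-1}\sum_{j\in N(x)}\ell(z,\hat y_j)$. Since $\ell$ takes values in $[0,L]$, we have $|\hat\ell(z)-\ell(z,y)|\le Lw$ for every $z$. Since $f_n(x)$ minimizes $\hat\ell$ and $\ell(y,y)=0$,

$$
\ell(f_n(x),y)\le\hat\ell(f_n(x))+Lw\le\hat\ell(y)+Lw\le 2Lw. \qquad\blacksquare
$$

### A.2. Consequences of the assumptions

**(a)** By Assumption 2, the law of $(X,y_X)$ is compatible with $\nu$, and the map $x\mapsto y_x$ has zero risk under it. The minimum in (1) is therefore zero, so $\mathcal R(f^*)=0$. Let $(X,Y,S)$ be a triple witnessing $\mu^*\vdash\nu$. As $\ell$ is proper, $f^*(X)=Y\in S$ almost surely. For almost every $x$ we thus have $\mathbb P(f^*(x)\in S\mid X=x)=1>\eta$, which forces $f^*(x)=y_x$. Hence $Y=y_X$ almost surely.

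**(b)** By (a), $g^*(x)=\varphi(y_x)$ on a set of full measure. The map $\varphi$ is injective, because $\varphi(y)=\varphi(y')$ gives $\ell(y,y')=\ell(y,y)=0$. Assumption 3 then yields (b) with $h_2=c_g^{-1}\min_{y\ne y'}\|\varphi(y)-\varphi(y')\|>0$.

**(c)** The open ball of radius $h$ contains every concentric ball of radius $r<h$. Apply Assumption 1 and let $r$ increase to $h$. ∎

### A.3. Proof of Theorem 2

Draw a test input $X_0\sim\nu_{\mathcal X}$ and a uniform rank $U\in\{1,\dots,k\}$, independently of each other and of $\mathcal D_n$. Let $J$ be the index of the $U$-th nearest training input to $X_0$. For $0\le i\le n$, write

$$
Y_i=y_{X_i},\qquad N_i=N(X_i),\qquad M_i=\#\{1\le j\le n:\ d(X_i,X_j)<h\}.
$$

By (a) and Lemma 1,

$$
\mathcal E(f_n)=\mathbb E[\ell(f_n(X_0),Y_0)]\le 2L\,\mathbb P(\hat y_J\ne Y_0).
\tag{6}
$$

Consider the events

$$
A=\Big\{\min_{0\le i\le n}M_i<k\Big\},
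\qquad
B=\Big\{\bigcap_{j\in N_J}\big(S_j\setminus\{Y_j\}\big)\ne\emptyset\Big\}.
$$

**Almost surely, $\hat y_J\ne Y_0$ implies $A$ or $B$.** Suppose that $A$ fails. For all $0\le i\le n$ and $j\in N_i$, we have $d(X_i,X_j)<h$, so $Y_j=Y_i$ by (b). The choice $y_i=z_i=Y_i$, which is feasible by Assumption 2, then has cost zero in (2). So $(\hat y_i)$ has cost zero too, and since $\ell$ is proper, $j\mapsto\hat y_j$ is constant on each of $N_1,\dots,N_n$. Now $J\in N_0$, and $J\in N_J$ by (4). Hence every $j\in N_J$ satisfies $\hat y_J=\hat y_j\in S_j$ and $Y_j=Y_J=Y_0$. If $\hat y_J\ne Y_0$, the label $\hat y_J$ lies in the intersection defining $B$.

**Probability of $A$.** Fix $0\le i\le n$. Given $X_i$, the count $M_i$ is a sum of $n$ independent indicators. Each has mean at least $p$, by (c) when $j\neq i$, and because it equals one when $j=i$. Markov's inequality and $k<np/4$ give

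$$
\mathbb P(M_i<k)\le 2^k\,\mathbb E[2^{-M_i}]\le 2^k(1-p/2)^n\le e^{k-np/2}\le e^{-np/4}.
$$

Summing over $i$ gives $\mathbb P(A)\le(n+1)e^{-np/4}$.

**Probability of $B$.** Given $X_0,\dots,X_n$ and $U$, the $k$ indices in $N_J$ and the labels $Y_j$ are fixed. The sets $S_j$ are then independent, and $S_j$ has the law of $S$ given $X=X_j$. By Assumption 2, a fixed label belongs to $S_j\setminus\{Y_j\}$ with probability at most $\eta$, so it belongs to all $k$ of these sets with probability at most $\eta^k$. Summing over labels gives $\mathbb P(B)\le m\eta^k$.

Inserting $\mathbb P(\hat y_J\ne Y_0)\le\mathbb P(A)+\mathbb P(B)$ into (6) proves (5). ∎
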